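# Sifting the Haystack: Optimal Labels and Stages for Evaluation under Extreme Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label-efficient evaluation seeks to estimate a performance measure, given as a function of a $d$-dimensional risk, from as few labels as possible. The usual optimality guarantees let the budget grow at a fixed class imbalance, and can mislead when positives are rare. We determine the minimax error at every budget, up to factors polynomial in $d$ and logarithmic in the budget, for every such measure and every convex model of $p(y|x)$. We also determine the value of adapting to incoming labels. For fixed $d$ and up to logarithmic factors, $N$ labels collected in $T$ stages are as good as
$$N^{1-\left(\frac{d-1}{d+1}\right)^T}$$
labels collected sequentially, and this exponent is optimal for all $d$ and $T$. For precision, recall and F-scores, one stage is optimal up to an absolute constant. None of these factors depends on the imbalance, the pool size or the model.

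## 1 Introduction

When positives are very rare, almost every label bought to evaluate a classifier is an uninformative negative. The evaluator must decide which items to label. Since annotators work in parallel, the evaluator must also decide how often to wait for their answers and revise the plan.

Marchant and Rubinstein [1] formulated this problem for *generalized measures*, which are transformations of a vector-valued risk. Given a measure and a model for $p(y|x)$, their framework labels items in stages and steers an importance sampling proposal towards the one with least asymptotic variance. Their analysis leaves two questions open. How many labels does evaluation require when any procedure is allowed and the budget is small relative to the imbalance? And how much is each additional stage worth?

We answer both questions in the minimax sense, for every convex model.

- **Labels.** The optimal error is given by a two-point modulus of continuity, up to a factor polynomial in $d$ and $\log N$ (Theorem 1). The measure need not be linear, smooth or scalar.
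- **Stages.** Put $\theta=(d-1)/(d+1)$. Up to logarithmic factors, $T$ stages with $N$ labels match any sequential procedure with $N^{1-\theta^T}$ labels (Theorem 2). The exponent cannot be improved (Theorem 3). For the confusion matrix of a binary classifier, the exponents are $2/3,\ 8/9,\ 26/27,\dots$, and $(1+o(1))\log_3\log N$ stages are necessary and sufficient to close the gap.
- **Standard measures.** Adaptivity improves the worst-case error by at most a constant factor for precision, recall and F-scores. It gains at most logarithmic factors for the other classification measures tabulated in [1] (Theorem 4).

The exponent has a geometric origin. In a convex model, one sampling design serves all risk vectors in a Macbeath region of the feasible set, and about $\varepsilon^{-(d-1)/2}$ such regions cover that set to within $\varepsilon$ of its boundary. All proofs are in the appendices.

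## 2 Preliminaries

Section 2.1 states the problem and Section 2.2 introduces the modulus. Section 2.3 shows why a finite-budget theory is needed. Throughout, $N\ge3$, $C$ denotes absolute constants, and $C_d\ge1$ denotes constants depending only on $d$.

### 2.1 Problem formulation

Let $\mathcal X$ be a finite pool with known weights $p(x)$, and let $\mathcal Y$ be a finite label set. Write $\eta_x=p(\cdot|x)$ and $\eta=(\eta_x)_{x\in\mathcal X}$. Items carry independent labels $Y_x\sim\eta_x$, and querying $x$ reveals $Y_x$.

A *model* is a known compact convex set $\mathcal P$ containing $\eta$. Convex constraints include bounds on the miscalibration of a score, monotonicity in a score, Lipschitz continuity over a tree of strata, and bounds on prevalence. They may be combined freely.

**Definition 1 (Generalized measure, after [1]).** Given $\ell:\mathcal X\times\mathcal Y\to\mathbb R^d$, let
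$$R(\eta)=\sum_{x,y}p(x)\eta_x(y)\ell(x,y),\qquad D=R(\mathcal P).$$
A generalized measure is $G(\eta)=g(R(\eta))$, where $g$ is any map from $D$ to a finite-dimensional normed space.

A binary classifier's predictions on the pool are known, so its confusion matrix is determined by the masses of true positives and false negatives. Every function of that matrix therefore has $d=2$.

**Definition 2 (Minimax error).** A $T$-stage procedure submits at most $T$ batches of queries and then outputs $\hat G$. Each batch, including its size, may depend on earlier answers and on private randomness. Let
$$\mathcal E_T(N)=\inf\ \sup_{\eta\in\mathcal P}\big(\mathbb E_\eta\|\hat G-G(\eta)\|^2\big)^{1/2},$$
where the infimum is over $T$-stage procedures that never make more than $N$ queries. We write $\mathcal E_\infty(N)$ when the number of stages is unrestricted.

**Remark 1 (Oracles).** The oracle above is deterministic in that a repeated query returns the same label. A stochastic oracle, which returns a fresh draw each time, is a special case: replace each item by sufficiently many copies that share its $\eta_x$. This preserves convexity, and our theorems cover both oracles.

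### 2.2 A modulus for generalized measures

A *design* is a vector $w\in[0,1]^{\mathcal X}$, of size $|w|=\sum_xw_x$. To *run* it is to include each item $x$ independently with probability $w_x$ and obtain the labels of the included items. Define
$$H_w(\eta,\eta')=\sum_xw_x\,h^2(\eta_x,\eta'_x),\qquad \bar H_n=\max_{|w|\le n}H_w,$$
where $h^2(\eta_x,\eta_x')=1-\sum_y\sqrt{\eta_x(y)\eta_x'(y)}$ is the squared Hellinger distance. For a stochastic oracle, $\bar H_n=n\max_xh^2(\eta_x,\eta'_x)$.

**Definition 3 (Modulus).** For real $n\ge1$,
$$\omega(n)=\sup\{\|G(\eta)-G(\eta')\|:\ \eta,\eta'\in\mathcal P,\ \bar H_n(\eta,\eta')\le1\}.$$

Joint convexity of $h^2$ gives, for $\xi\in\mathcal P$ and $\sigma\in[0,1]$,
$$H_w\big(\sigma\eta+(1-\sigma)\xi,\ \sigma\eta'+(1-\sigma)\xi\big)\le\sigma H_w(\eta,\eta').\tag{1}$$
This applies in particular to any subsegment of $[\eta,\eta']$ of relative length $\sigma$. For $n'\ge n$ we have $\bar H_{n'}\le(n'/n)\bar H_n$, so subdividing a segment yields
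$$\omega(n')\le\omega(n)\le\lceil n'/n\rceil\,\omega(n').\tag{2}$$
In particular, the range of $G$ has diameter $\omega(1)\le N\omega(N)$.

### 2.3 Inadequacy of asymptotic optimality

**Example 1 (Recall).** Consider a binary classifier $f$ and a stochastic oracle, and identify $\eta_x$ with the probability of a positive. Suppose scores $s(x)\in(0,1/4]$ are known to satisfy $s(x)/2\le\eta_x\le2s(x)$. For $i\in\{0,1\}$ put
$$m_i=\sum_{f(x)=i}p(x)s(x),\qquad \Psi_i=\sum_{f(x)=i}p(x)\min\{s(x),\sqrt{s(x)/N}\}.$$
On this model $h^2(\eta_x,\eta'_x)\asymp(\eta_x-\eta'_x)^2/s(x)$. Thus $\bar H_N\le1$ allows each coordinate to move by order $\min\{s(x),\sqrt{s(x)/N}\}$. The partial derivatives of recall vary only by constant factors over the model. Theorems 1 and 4 therefore give
$$\mathcal E_1(N)\asymp\mathcal E_\infty(N)\asymp\omega(N)\asymp\frac{m_0\Psi_1+m_1\Psi_0}{(m_0+m_1)^2}.$$

For flat scores $s\equiv\epsilon$ with $m_0\asymp m_1$, this is $\min\{1,(N\epsilon)^{-1/2}\}$. The rate derived in [1] for passive sampling is then a barrier for every procedure.

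Now let $p$ be uniform on $\{1,\dots,M\}$, let $s(x)=x^{-a}/4$ for a fixed $1<a<2$, and let $f$ flag only $x=1$. The prevalence is of order $1/M$, yet the optimal error is $O(N^{1/a-1})$ uniformly in $M$. In contrast, the asymptotically optimal proposal of [1, Proposition 1] at $\eta=s$ is proportional to $|f(x)-G|\sqrt{s(x)}$. Each draw from it returns a positive with probability of order $M^{a/2-1}$. Even when this proposal is known exactly, it needs order $M^{1-a/2}$ labels to see one positive.

## 3 Labels and stages for generalized measures

### 3.1 Label complexity

**Theorem 1 (Optimal error).** For every convex model and every generalized measure,
$$\tfrac1{12}\,\omega(N)\ \le\ \mathcal E_\infty(N)\ \le\ Cd^9\log^4(dN)\,\omega(N).$$

The dependence on $d$, which we have not optimized, is polynomial. The theorem includes vector-valued measures such as precision-recall curves on a grid, in any norm.

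Convexity cannot be dropped. Consider estimating prevalence over the labelings $\mathbf 1_{x\le t}$ of $\{1,\dots,M\}$. The modulus is $1/M$, but when $M\gg2^N$ any $N$ queries leave an error of order at least $2^{-N}$.

### 3.2 The value of a stage

Recall that $\theta=(d-1)/(d+1)$.

**Theorem 2 (Upper bound for $T$ stages).** For every convex model, every generalized measure and every $T\ge1$,
$$\mathcal E_T(N)\le C_d(\log N)^{C_d}\,\omega\big(N^{1-\theta^T}\big)\le 12\,C_d(\log N)^{C_d}\,\mathcal E_\infty\big(\lfloor N^{1-\theta^T}\rfloor\big).$$

When $d=1$, one stage already gives exponent one. For $d\ge2$ the exponent is sharp.

**Theorem 3 (Lower bound for $T$ stages).** Let $d\ge2$, $T\ge1$, $0<\delta\le1/2$ and $N^{\theta^T}\ge2^{d-1}$. There are a convex model with binary labels and a rational function $g:D\to(0,1]$ such that
$$\mathcal E_T(N)\ge\tfrac18\qquad\text{and}\qquad\omega\big(C_d\,\delta^{-(d+2)}N^{1-\theta^T}\big)\le60\delta.$$
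The risk lists the masses of positives in $d$ groups of items. For $d=2$, the measure is thus a function of a binary confusion matrix.

Fix $T$ and $\gamma>0$, and take $\delta=N^{-\gamma/(d+3)}$ with $N$ large. By Theorem 1, a sequential procedure attains polynomially small error with $N^{1-\theta^T+\gamma}$ labels, while every $T$-stage procedure with $N$ labels has constant error. If $\gamma\le\theta^T-\theta^{T+1}$, Theorem 2 shows that one extra stage already gives polynomially small error with $N$ labels.

**Corollary 1 (Number of stages).** Fix $d\ge2$. Call $T(N)$ *sufficient* if $\mathcal E_{T(N)}(N)\le(\log N)^{O(1)}\mathcal E_\infty(N)$ uniformly over models and measures. Then $\lceil\log\log N/\log(1/\theta)\rceil$ is sufficient, and every sufficient $T(N)$ satisfies
$$T(N)\ge(1-o(1))\frac{\log\log N}{\log(1/\theta)}.$$

### 3.3 The procedure

The procedure behind Theorem 2 maintains an estimate $z$ of the risk and a resolution $n$. Up to a logarithmic dilation, the error $R-z$ is a displacement that $n$ labels cannot reliably detect at $z$. A stage raises the resolution from $n$ to $n'$ in three steps.

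1. Shrink the set of plausible risks towards $z$ by a fraction $n/n'$. Cover the result by about $(n'/n)^{(d-1)/2}$ Macbeath regions.
2. Run one design of size about $n'$ per region, all in the same batch. Discard candidate risks that lose a pairwise test.
3. Move to the center of the survivors, retaining weight $n/n'$ on $z$.

The retained weight keeps the new estimate inside the covered set. By (1), the displacement it causes is undetectable at the new resolution, up to the same dilation. The stage costs about $n'(n'/n)^{(d-1)/2}$ labels, and equating these costs across stages gives the exponent $1-\theta^T$.

### 3.4 Practicalities

*Sample reuse.* The procedures in Theorems 1 and 2 do not use $g$. Each returns one vector $\hat R$. With probability $1-O(N^{-2})$, the estimate $g(\hat R)$ meets the stated bound for all $g$ simultaneously, each with its own modulus. This gives finite-sample confidence regions even for measures chosen after labeling.

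*Scope.* The guarantees concern the population measure $G(\eta)$, in the worst case over a known model. Adaptivity may still help at favorable $\eta$. We count labels and stages, and make no claim about computation.

## 4 Standard measures need one stage

**Theorem 4.** Let $\mathcal P$ be any convex model.

(i) If $G=u/m$ for real affine functions $u,m$ with $m>0$ on $\mathcal P$, then
$$\mathcal E_1(N)\le C\omega(N)\le12C\,\mathcal E_\infty(N).$$

(ii) Let $g=P\prod_{j=1}^km_j^{\gamma_j}$, where $P$ is a real polynomial, the $m_j$ are affine and positive on $D$, and the $\gamma_j$ are real. Then
$$\mathcal E_1(N)\le C'(\log N)^{k+2}\omega(N),$$
where $C'$ depends only on $d$, $k$, $\deg P$ and the $\gamma_j$.

Part (i) covers accuracy, Brier score, precision, recall and $F_\beta$. Its constant does not depend on how small the denominator is, or on how much it varies over the model. Part (ii) covers balanced accuracy, the Matthews correlation coefficient and the Fowlkes–Mallows index. It fails if quadratic $m_j$ are allowed, since the measure in Theorem 3 is the reciprocal of a quadratic.

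## 5 Related work

Importance sampling for evaluation was developed in static form by Sawade et al. [2] and in adaptive form by Marchant and Rubinstein [3, 1]. Asymptotic variance also guides sampling in active inference [4] and in cascade tuning [5]. Recent lower bounds for adaptive sampling treat linear functionals in sequential experiments [6] and logistic regression with imbalanced data [7]. Our results apply at every budget to arbitrary convex models and nonlinear measures.

For a fixed observation scheme, Donoho and Liu [8] related the estimation of linear functionals to a Hellinger modulus; see also [9]. Juditsky and Nemirovski [10] obtained near-optimal estimators for a class of functionals that includes ratios. We use standard ingredients from this tradition: tests between convex hypotheses [11], aggregation of pairwise tests as in Le Cam and Birgé [12], and the max-min choice of design that goes back to Chernoff [13]. The additional problem here is to find few designs that serve all the necessary tests.

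The closest general result on interactive sampling that we know is by Chen et al. [14]. They characterize convex model classes, up to polynomial factors, through the decision-estimation coefficient and a fractional covering number. For generalized measures, Theorem 1 gives a two-point formula, and Theorems 2 and 3 determine the dependence on the number of stages.

The value of adaptivity is also studied for linear problems on convex sets [15] and for budgeted survey designs [16]. Round hierarchies are known in property testing [17], and doubly exponential schedules are familiar from batched bandits [18]. Our hard instance draws on qubit tomography, where adaptivity helps near pure states [19]. We add multiplicative slack to each outcome probability, which forces the direction of the unknown vector to be learned one scale at a time. The covering theorem used in the upper bound is due to Arya, da Fonseca and Mount [20].

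## 6 Conclusion

Under any convex model, one modulus determines the label cost of evaluation up to a factor polynomial in $d$ and $\log N$ in the error, whatever the class imbalance. Over all generalized measures, $T$ stages deliver exactly the exponent $1-\theta^T$. For the standard classification measures, a well-chosen single batch is nearly minimax optimal.

## Appendix A. Common tools

### A.1 Geometry of indistinguishable risks

Define
$$K(n)=\{(R(\eta),R(\eta')):\bar H_n(\eta,\eta')\le1\},\qquad K_w(L)=\{(R(\eta),R(\eta')):H_w(\eta,\eta')\le L\}.$$
Both sets are compact, convex and invariant under swapping the two coordinates, and both contain the diagonal of $D\times D$. The sets $K(n)$ decrease with $n$, and $K(1)=D\times D$. By (1), for $e\in D$ and $\sigma\in(0,1]$,
$$(a,b)\in K(n)\ \Longrightarrow\ \big(\sigma a+(1-\sigma)e,\ \sigma b+(1-\sigma)e\big)\in K(n/\sigma).\tag{3}$$

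For $z\in D$ and nonempty compact convex $U\subseteq D$, define the origin-symmetric convex sets
$$V(z,n)=\{v:(z,z+v),(z,z-v)\in K(n)\},\qquad \Delta(U,n)=\{b-a:(a,b)\in K(n)\cap U^2\}.$$

For $z,b\in D$, write $z\succeq_\kappa b$ if $z\in\kappa b+(1-\kappa)D$. This relation persists when $\kappa$ decreases, and composing two such relations multiplies their constants. By (3),
$$z\succeq_\kappa b\text{ for all }b\in U\quad\Longrightarrow\quad\kappa\Delta(U,n)\subseteq V(z,n).\tag{4}$$
We use the classical fact that the centroid $c$ of $U$ satisfies $c-(b-c)/d\in U$ for all $b\in U$. In particular, $c\succeq_{1/(d+1)}b$.

**Lemma 1 (Chaining).** If $b\in D$, $\lambda\ge1$ and $b-z\in\lambda V(z,n)$, then $\|g(b)-g(z)\|\le(\lambda\log n+2)\,\omega(n)$.

*Proof.* Put $a_i=b+(1-1/\lambda)^i(z-b)$. Then $(a_0,a_1)\in K(n)$, and (3) with $e=b$ gives $(a_i,a_{i+1})\in K(n)$ for all $i$. For $I=\lceil\lambda\log n\rceil$ we have $(1-1/\lambda)^I\le1/n$. Applying (3) to $(z,b)\in K(1)$ therefore gives $(a_I,b)\in K(n)$. Sum over the $I+1$ links. ∎

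### A.2 Designs and tests

The function $H_w(\eta,\eta')$ is linear in $w$ and convex in the pair. Sion's minimax theorem thus gives:

**(M)** If $\bar H_n>1$ on a compact convex set of pairs, then some design of size at most $n$ has $H_w>1$ on that whole set.

**Lemma 2 (Local design).** There is a design $w(U,n)$ of size at most $dn$ with the following property. If $w\ge w(U,n)$ coordinatewise, $L\ge1$ and $(a,b)\in K_w(L)\cap U^2$, then $b-a\in2dL\,\Delta(U,n)$.

*Proof.* By (3), $\Delta=\Delta(U,n)$ contains $(U-U)/n$, so it is the unit ball of a norm on the span of $U-U$. Take an Auerbach basis, that is, a basis $v_i\in\Delta$ whose dual functionals satisfy $|u_i|\le1$ on $\Delta$.

For each $i$, consider the pairs with both risks in $U$ and $u_i(R(\eta')-R(\eta))\ge2$. They form a compact convex set on which $\bar H_n>1$. Let $w_i$ be given by (M), and let $w(U,n)=\max_iw_i$.

Suppose $H_w(\eta,\eta')\le L$, with risks $a,b\in U$. A subsegment of relative length $1/L$ has $H_w\le1$, in either orientation. Hence $|u_i(b-a)|<2L$, and $b-a=\sum_iu_i(b-a)v_i\in2dL\Delta$. ∎

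**Lemma 3 (Convex test, cf. [11]).** Let $\mathcal P_0,\mathcal P_1$ be compact and convex, with $H_w>L$ on $\mathcal P_0\times\mathcal P_1$. One run of $w$ supports a test between them with both error probabilities at most $e^{-L}$.

*Proof.* For $\phi\in\mathbb R^{\mathcal X\times\mathcal Y}$, let
$$\Phi(\phi;\eta,\eta')=\sum_xw_x\big(\mathbb E_{\eta_x}e^{-\phi(x,Y)}+\mathbb E_{\eta'_x}e^{\phi(x,Y)}-2\big).$$
This is convex in $\phi$ and affine in the pair, and its infimum over $\phi$ is $-2H_w$. By Sion's theorem, one $\phi$ has $\Phi<-2L$ for all pairs.

Let $\Lambda$ be the sum of $\phi(x,Y_x)$ over included items. Independence and $1+t\le e^t$ give $\mathbb E_\eta e^{-\Lambda}\,\mathbb E_{\eta'}e^{\Lambda}\le e^{-2L}$ for all pairs. After adding a constant to $\Lambda$, each factor is uniformly at most $e^{-L}$. Choose $\mathcal P_0$ when $\Lambda\ge0$, and apply Markov's inequality. ∎

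### A.3 Elimination on a grid

Assume $D$ is not a point. By John's theorem, choose coordinates on its affine hull so that $D$ contains the unit ball and lies in the concentric ball of radius $d$. Put $\tau=N^{-3}$. Let $A$ be the intersection of $(1-\tau/2)D$ with the cubic lattice of spacing $\tau/d$. Then $\log|A|=O(d\log(dN))$.

After running a design $w$, take each pair $a,b\in A$ with $(a,b)\notin K_w(L)$. Apply Lemma 3 to the fibers $\{\eta\in\mathcal P:R(\eta)=a\}$ and $\{\eta\in\mathcal P:R(\eta)=b\}$. Let $A(w)$ be the set of *survivors*, the points that lose no test. Any two survivors form a pair in $K_w(L)$, so by convexity
$$\operatorname{conv}A(w)\times\operatorname{conv}A(w)\subseteq K_w(L).\tag{5}$$

Our procedures use fresh inclusion coins in each stage and reuse stored labels. They abort, returning an arbitrary point of $D$, if no candidate remains or if a batch would exceed the budget.

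**Lemma 4 (Reduction).** Suppose a procedure runs designs of total size at most $N/2$, and its (stage, design) pairs belong to a fixed finite family $\mathcal W$. Let $L\ge\log(N^2|A||\mathcal W|)$. Suppose its error is at most $\Gamma$ whenever the true risk lies in $A$, survives every stage, and the budget is not exceeded.

Then for every $\eta\in\mathcal P$, its error is at most $\Gamma+\omega(N)$ outside an event of probability $O(N^{-2})$. Its root mean squared error is at most $\Gamma+C\omega(N)$.

*Proof.* The lattice point nearest to $(1-\tau)R(\eta)$ has the form $(1-\tau)R(\eta)+\tau e$ with $|e|\le1/2$. It lies in $A$, and equals $R(\tilde\eta)$ for some $\tilde\eta=(1-\tau)\eta+\tau\xi\in\mathcal P$. By (1), $\|G(\eta)-G(\tilde\eta)\|\le\omega(N)$. Couple the labels under $\eta$ and $\tilde\eta$ independently across items, each disagreeing with probability at most $\tau$. The transcripts then differ with probability at most $N\tau=N^{-2}$.

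Work under $\tilde\eta$. Draw all labels and all inclusion coins in advance, using one uniform variable per item and stage. A union bound over $\mathcal W$ and over opponents in $A$ shows that $R(\tilde\eta)$ survives every member of $\mathcal W$, except with probability $N^{-2}$. This needs no independence between stages.

The total number $Z$ of inclusions satisfies $\mathbb E2^Z\le e^{N/2}$, by conditioning stage by stage. Hence $\Pr(Z>N)\le e^{-N/6}$. On the exceptional events the error is at most $\omega(1)\le N\omega(N)$, which proves the last claim. ∎

## Appendix B. Proof of Theorem 1

*Lower bound.* Take a pair with $\bar H_N\le1$ whose measures are at distance $\Omega$. One half of the segment between them gives a pair $\eta,\eta'$ with $\bar H_N\le1/2$ and $\|G(\eta)-G(\eta')\|\ge\Omega/2$.

Fix the procedure's coins. By induction on its decision tree, the Hellinger affinity of the two transcript laws is at least the minimum over paths of $\prod_x(1-h^2(\eta_x,\eta'_x))$, the product being over queried items. This is at least $1-\bar H_N\ge1/2$. By Cauchy–Schwarz, the pointwise minimum of the two laws has mass at least $1/8$. The two mean squared errors therefore sum to at least $\frac18\cdot\frac12(\Omega/2)^2$. This remains true after averaging over the coins, so one of them is at least $\Omega^2/128\ge(\Omega/12)^2$.

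*Upper bound.* Start with $A_0=A$. At stage $t$, let $S=\operatorname{conv}A_{t-1}$, with centroid $z$. Run $w=w(S,n)$ and put $S'=\operatorname{conv}(A(w)\cap A_{t-1})$. If $z\in S'$, output $\hat R=z$. Otherwise choose a closed halfspace containing $S'$ but not $z$, and let $A_t$ be its intersection with $A_{t-1}$.

Grünbaum's inequality [21] says that a halfspace missing the centroid contains at most a fraction $1-1/e$ of the volume. In lattice units, a $k$-dimensional polytope with vertices in $A$ has $k$-volume between $1/k!$ and $(2d^2N^3)^k$. There are thus $O(d\log(dN))$ cuts in each dimension, and the procedure ends within $T=O(d^2\log(dN))$ stages.

Set $n=N/(2dT)$. If $n<1$, the trivial bound $N\omega(N)$ suffices. Halfspaces cut out at most $(|A|+1)^{d+1}$ subsets of $A$, by Sauer's lemma. Each design is determined by at most $T$ such subsets, so Lemma 4 permits $L=O(d^4\log^2(dN))$.

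Suppose the true risk $R\in A$ always survives. At termination both $z$ and $R$ lie in $S'$. By (5), Lemma 2 and (4),
$$R-z\in2dL\,\Delta(S,n)\subseteq2d(d+1)L\,V(z,n).$$
Lemma 1 and (2) bound the error by $Cd^2L\log N\cdot dT\,\omega(N)\le Cd^9\log^4(dN)\,\omega(N)$. Apply Lemma 4. ∎

## Appendix C. Proof of Theorem 2

We need two geometric facts.

*Coverings.* Arya, da Fonseca and Mount [20] prove the following. Let $K\subset\mathbb R^k$, $k\ge2$, be a convex body with centroid at the origin, and let $0<\varepsilon\le1$. Then $K$ is covered by $2^{O(k)}\varepsilon^{-(k-1)/2}$ centrally symmetric convex bodies, each of which lies in $(1+\varepsilon)K$ after being doubled about its center.

Let $B\subset\mathbb R^d$ be compact and convex with centroid $c$, and let $\varepsilon\le1/2$. Apply this result in the affine hull of $B$, or use dyadic intervals if $B$ is a segment. We obtain points $y_j$ and convex sets $M_j=-M_j$ with
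$$(1-\varepsilon)B+\varepsilon c\subseteq\bigcup_{j=1}^J(y_j+M_j),\qquad y_j+2M_j\subseteq B,\qquad J\le C_d\,\varepsilon^{-(d-1)/2}\log(2/\varepsilon).\tag{6}$$

*Centers.* Let $S\subseteq D$ be finite, of affine dimension $k$. Let $\bar b$ be the barycenter of a maximum-volume $k$-simplex with vertices in $S$. Then
$$\bar b\succeq_{1/(d+1)}b\qquad\text{for all }b\in S.\tag{7}$$
This is trivial for $k=0$. Otherwise, maximality forces the barycentric coordinates $\mu_i$ of $b$ to satisfy $|\mu_i|\le1$. The point $\bar b-(b-\bar b)/k$ has coordinates $(1-\mu_i)/k\ge0$, so it lies in the simplex, which gives (7).

**The invariant.** Assume the true risk $R\in A$ always survives. We maintain
$$R-z_t\in\lambda_tV(z_t,n_t),\qquad\lambda_t=d+16d(d+1)Lt.\tag{8}$$
This holds at $t=0$ with $n_0=1$ and $z_0$ the centroid of $D$.

**One stage.** Write $z,n,\lambda$ for the current values. Let $n'\ge2n$ be the next resolution, and put
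$$\sigma=n/n',\qquad\varepsilon=\frac{\sigma}{\lambda+1},\qquad B=D\cap\big(z+\lambda V(z,n)\big).$$
Then $R\in B$. If $c$ is the centroid of $B$, symmetry of $V(z,n)$ gives $z-(c-z)/\lambda\in z+V(z,n)\subseteq B$. Hence $z\in\frac1{\lambda+1}c+\frac\lambda{\lambda+1}B$, and
$$(1-\sigma)B+\sigma z\subseteq(1-\varepsilon)B+\varepsilon c.\tag{9}$$

Take the covering (6). With $\kappa=1/(4d+4)$, define the compact convex sets
$$U_j=\{b\in D:y_j\succeq_\kappa b\}.$$
Run $w=\max_jw(U_j,n')$, which has size at most $dJn'$. Let $S=A(w)\cap B$, let $\bar b$ be its center as in (7), and set
$$z'=(1-\sigma)\bar b+\sigma z.$$

We verify (8) at $z'$. By (6) and (9), $z'\in y_j+M_j$ for some $j$. Both $2y_j-z'$ and $2z'-y_j$ lie in $y_j+2M_j\subseteq D$. Thus $y_j\succeq_{1/2}z'$ and $z'\succeq_{1/2}y_j$. For every $b\in S$,
$$y_j\succeq_{1/2}z'\succeq_{1/2}\bar b\succeq_{1/(d+1)}b,$$
so $\operatorname{conv}S\subseteq U_j$. Moreover, $z'\succeq_{\kappa/2}b$ for every $b\in U_j$. Since $R,\bar b\in\operatorname{conv}S$, we deduce from (5), Lemma 2 and (4) that
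$$R-\bar b\in2dL\,\Delta(U_j,n')\subseteq16d(d+1)L\,V(z',n').$$
Next, (3) with $e=\bar b$ gives $\sigma V(z,n)\subseteq V(z',n')$. Since $\bar b\in B$,
$$\bar b-z'=\sigma(\bar b-z)\in\lambda V(z',n').$$
Adding the last two displays proves (8).

**The schedule.** For a parameter $1\le\nu\le N$, let $n_t=\nu^{1-\theta^t}$ for $t\ge1$. Since $(1-\theta)(d-1)/2=\theta$,
$$n_t\,(n_t/n_{t-1})^{(d-1)/2}=\nu.\tag{10}$$
Run stages $t=1,2,\dots,T$, stopping before the first one with $n_t<2n_{t-1}$. Let $T'\le\log_2N$ be the number performed. If $T'<T$, then $\nu^{\theta^{T'}}<2^{(d+1)/2}$. In either case,
$$n_{T'}\ge2^{-(d+1)/2}\,\nu^{1-\theta^T}.$$

Fix the choices of coverings and local designs once and for all. The design at stage $t$ is then determined by $z_{t-1}$, and $z_t$ is determined by $z_{t-1}$ and at most $d+1$ points of $A$. Hence $\log|\mathcal W|\le C_d\log^2N$. We may take $L=C_d\log^2N$, which gives $\lambda_t\le C_d\log^3N$.

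By (6) and (10), the designs have total size at most $C_d(\log N)^{C_d}\nu$. Choose $\nu$ to make this bound equal to $N/2$. If that would require $\nu<1$, the trivial error bound $N\omega(N)$ already proves the theorem.

Output $\hat R=z_{T'}$. Lemmas 1 and 4 bound the root mean squared error by $(\lambda_{T'}\log N+C)\,\omega(n_{T'})$. By (2), this is at most $C_d(\log N)^{C_d}\omega(N^{1-\theta^T})$. The second inequality of the theorem follows from Theorem 1. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

**The model.** Let $\nu=C_0N\delta^{-(d-1)}$, where $C_0=C_0(d)\ge1$ is fixed below. Put
$$r_t^2=\nu^{-(1-\theta^t)}\quad(0\le t\le T),\qquad\alpha=\delta r_T^2/8,\qquad n=\lceil1/(\delta^2\alpha)\rceil.$$
Then $r_{t-1}/r_t=\nu^{\theta^t/(d-1)}\ge2$ and $n\le9C_0\delta^{-(d+2)}N^{1-\theta^T}$.

Choose a finite set $\mathcal V$ of unit vectors in $\mathbb R^d$ such that every unit vector $u$ has $u\cdot v\ge1-\delta\alpha$ for some $v\in\mathcal V$. Let $\beta=1/(48dN)$. The pool consists of $M\ge n|\mathcal V|/\beta$ equally weighted items in $d$ groups of equal size. For each $v\in\mathcal V$, the first group contains $n$ *probes* sharing a positive rate $\eta_v$. All other items are *ordinary*.

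Let $R_i$ be the mass of positives in group $i$. Define $\rho$ by $R_i=\beta(2+\rho_i)$, and let $f_v(\rho)=1-v\cdot\rho$. The model is given by the convex constraints
$$|\rho|\le1,\qquad|4\eta_v-f_v(\rho)|\le\delta f_v(\rho)\quad(v\in\mathcal V),\tag{11}$$
and the measure is
$$g=\frac{\alpha}{\alpha+1-|\rho|^2}.$$

Any $\rho$ and probe rates satisfying (11) extend to a member of the model with ordinary rates at most $6d\beta=1/(8N)$. Indeed, each group needs a total rate between $M\beta$ and $3M\beta$. The probes supply at most $M\beta$, and the remainder can be spread evenly over at least $M/(2d)$ ordinary items.

**The modulus is small.** Suppose $\bar H_n(\eta,\eta')\le1$. Then $(\sqrt{\eta_v}-\sqrt{\eta'_v})^2\le2\delta^2\alpha$, and so $\eta'_v\le(1+\delta)\eta_v+3\delta\alpha$ for all $v$.

Put $a=1-|\rho|$ and $a'=1-|\rho'|$, where $a\le a'$ without loss of generality. Some $v\in\mathcal V$ has $f_v(\rho)\le a+\delta\alpha$. By (11),
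$$a'\le f_v(\rho')\le\frac{(1+\delta)^2(a+\delta\alpha)+12\delta\alpha}{1-\delta}\le a+30\delta(a+\alpha).$$
As a function of $1-|\rho|$, the measure has derivative at most $2\alpha/(\alpha+a)^2$ in absolute value on $[a,a']$. Hence $\omega(n)\le60\delta$.

**A random instance.** Fix a unit vector $v_0$. Given $v_{t-1}$, choose a maximal set of unit vectors within distance $\delta r_{t-1}/20$ of it, with pairwise distances greater than $2r_t$. Comparing areas of spherical caps, its size $J_t$ satisfies
$$J_t\ge c_d(\delta r_{t-1}/r_t)^{d-1}=c_d\,\delta^{d-1}\nu^{\theta^t}$$
for some $c_d>0$. Taking $C_0\ge8/c_d$ ensures
$$r_t^2/J_t\le1/(8N).\tag{12}$$
Draw $v_t$ uniformly from this set, for $t=1,\dots,T$. Since the radii at least halve, $|v_T-v_t|\le\delta r_t/10$.

Draw an independent fair bit $\chi$ and set $\rho=(1-\chi\alpha)v_T$. The measure depends only on $\chi$. It equals $1$ if $\chi=0$ and is at most $1/2$ if $\chi=1$.

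For $v\in\mathcal V$, let $t\in\{1,\dots,T\}$ be the first index with $|v-v_t|>r_t$, and set $\eta_v=f_v(v_t)/4$. If there is no such index, set $\eta_v=f_v(\rho)/4$. Fill in the ordinary rates as above.

To check (11) in the first case, note that
$$f_v(\rho)=\tfrac12|v-v_T|^2+\chi\alpha\,v\cdot v_T,\qquad f_v(v_t)=\tfrac12|v-v_t|^2>\tfrac12r_t^2.$$
The ratio of the two squared distances lies in $[1-\delta/4,1+\delta/4]$, and $\alpha\le\frac\delta4f_v(v_t)$. Therefore
$$|f_v(\rho)-f_v(v_t)|\le\tfrac\delta2f_v(v_t)\le\delta f_v(\rho).$$

For every $t$, the construction has two properties.

(a) If $|v-v_t|>r_t$, then $\eta_v$ is determined by $v_1,\dots,v_t$.

(b) If $|v-v_t|\le r_t$, then $f_v(\rho)\le\frac12(1.05r_t)^2+\alpha\le r_t^2$, so $\eta_v\le r_t^2$.

**$T$ stages fail.** Generate labels as $Y_x=\mathbf 1\{Z_x<\eta_x\}$, with independent uniform variables $Z_x$. We may assume the procedure never repeats a query. Compare its true run with a *surrogate* run using the same coins. In stage $t$, the surrogate answers truthfully for probes with $|v-v_t|>r_t$ and answers $0$ for every other item.

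By (a), the surrogate batch at stage $t$ is determined by the coins, by $v_1,\dots,v_{t-1}$, and by the $Z_x$ of items already queried. Condition on these. Then $v_t$ remains uniform, and the $Z_x$ of the new items remain uniform and independent of the instance.

A given probe lies within $r_t$ of at most one candidate for $v_t$. By (b) and (12), its surrogate answer is false with probability at most $1/(8N)$. The same bound holds for an ordinary item. Summing over at most $N$ queries, the two runs coincide with probability at least $7/8$.

The surrogate output is independent of $\chi$, so it errs by at least $1/4$ with probability at least $1/2$. The true output therefore does so with probability at least $3/8$. Hence $\mathcal E_T(N)\ge\frac14\sqrt{3/8}>\frac18$. Replicating the items leaves the argument unchanged, so it also covers a stochastic oracle. ∎

*Proof of Corollary 1.* If $T\ge\log\log N/\log(1/\theta)$, then $N^{\theta^T}\le e$. Sufficiency follows from Theorems 1 and 2 and from (2).

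Conversely, let $T=T(N)$ be sufficient. Define $\delta$ by $\delta^{d+2}=C_dN^{-\theta^T}$, with the constant of Theorem 3. If $\delta>1/2$, then $N^{\theta^T}$ is bounded by a constant depending on $d$. Otherwise Theorems 1 and 3 give $1/8\le(\log N)^{O(1)}\delta$. In both cases $\theta^T\log N=O(\log\log N)$, which is the claim. ∎

## Appendix E. Proof of Theorem 4

**Part (i).** Let $n=N/4$ and $\omega=\omega(n)$. The cases $N<4$ and $\omega=0$ are trivial by (2). Let $t_0$ and $t_1$ be the minimum and maximum of $G$, and put $u_t=u-tm$. Unprimed quantities are evaluated at $\eta$ and primed ones at $\eta'$.

We first show that, for $t\in\{t_0,t_1\}$,
$$\bar H_n(\eta,\eta')\le1\quad\Longrightarrow\quad|u_t-u'_t|\le\tfrac52\,\omega\,(m+m').\tag{13}$$
Mix both members of the pair with some $\xi$ having $G(\xi)=t$. By (1), the mixed pair still has $\bar H_n\le1$. As the mixing weight varies, this gives
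$$\Big|\frac{u_t}{m+\mu}-\frac{u'_t}{m'+\mu}\Big|\le\omega\qquad\text{for all }\mu\ge0.$$
Clear denominators and compare with the case $\mu=0$ to obtain
$$\mu\,|u_t-u'_t|\le\omega\big(2mm'+\mu(m+m')+\mu^2\big).$$
Taking $\mu=(m+m')/2$ proves (13).

For $t\in\{t_0,t_1\}$, the pairs with $u_t-u'_t\ge3\omega(m+m')$ form a compact convex set. By (13), $\bar H_n>1$ on it. Apply (M) to these two sets and let $w$ be the maximum of the two designs, so that $|w|\le N/2$.

If $H_w(\eta,\eta')\le1$, then $|u_t-u'_t|<3\omega(m+m')$ at both endpoints, and hence for all $t\in[t_0,t_1]$. At $t=(G+G')/2$ we have
$$u_t-u'_t=\tfrac12(m+m')(G-G').$$
Thus $|G-G'|<\delta:=6\omega$. Subdividing segments, $H_w\le k$ implies $|G-G'|<k\delta$ for every integer $k\ge1$.

Run $w$ and consider the finitely many nonempty cells $\mathcal P_i=\{\eta\in\mathcal P:i\delta\le G\le(i+1)\delta\}$, which are compact and convex. If $|i-j|=k+1\ge2$, Lemma 3 tests $\mathcal P_i$ against $\mathcal P_j$ with error at most $e^{-k}$. Let $\pi(i)$ be the largest $|i-j|$ such that $j$ beats $i$, or $0$ if there is none. Choose $\hat\imath$ minimizing $\pi$, and output any value of $G$ on $\mathcal P_{\hat\imath}$.

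Let $i$ index a cell containing the truth. If $|\hat\imath-i|\ge2$, one of the two beats the other, so $|\hat\imath-i|\le\max\{\pi(\hat\imath),\pi(i)\}=\pi(i)$. Since $\Pr(\pi(i)=k+1)\le2e^{-k}$, the root mean squared error is $O(\delta)=O(\omega(N))$. Aborting when the sample exceeds $N$ adds at most $N\omega(N)e^{-N/12}$. ∎

**Part (ii).** Here implicit constants may depend on the parameters listed in the theorem. Use the coordinates of Appendix A.3. For $b\in D$ we have $-b/d\in D$, so $m_j(b)\le(d+1)m_j(0)$. On $\operatorname{conv}A$ we also have $m_j\ge\frac\tau2m_j(0)$. Hence $\operatorname{conv}A$ is covered by $J=O(\log^kN)$ nonempty convex cells
$$U=\{b\in\operatorname{conv}A:\ 2^{i_j}\le m_j(b)\le2^{i_j+1}\text{ for all }j\}.$$
Set $n=N/(2dJ)$, the case $n<1$ being trivial. We claim that on each cell
$$|\partial_vg(b)|=O(\omega(n))\qquad\text{for all }b\in U,\ v\in\Delta(U,n).\tag{14}$$

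Write $\partial_vg=Q\prod_jm_j^{\gamma_j-1}$, where $Q$ is a polynomial of degree at most $\deg P+k$. On $U$, the product is within constant factors of a number $\Pi>0$.

Let $c$ be the centroid of $U$, let $z\in[c,(b+c)/2]$, and put $\kappa=1/(2d+2)$. Then $z\in\kappa a+(1-\kappa)U$ for every $a\in U$. By (3), for $0\le\sigma\le\kappa$ we have $z+\sigma v\in U$ and $(z,z+\sigma v)\in K(n)$.

The function $\sigma\mapsto g(z+\sigma v)$ thus oscillates by at most $2\omega(n)$ on $[0,\kappa]$. It has $O(1)$ monotone pieces, so
$$\Pi\int_0^\kappa|Q(z+\sigma v)|\,d\sigma=O(\omega(n)).$$
All norms on univariate polynomials of bounded degree are equivalent, so $\Pi|Q(z)|=O(\omega(n))$. This bounds $Q$ on the first half of the segment $[c,b]$. The same equivalence extends the bound to $b$, which proves (14).

Run $w=\max_Uw(U,n)$ with $L=\log(N^2|A|)$, and output any survivor $\hat R$. If the true risk $R\in A$ survives, then $(R,\hat R)\in K_w(L)$. Each $m_j$ is monotone along $[R,\hat R]$, so this segment splits into $O(\log N)$ pieces, each lying in one cell. By (1), the endpoints of each piece also form a pair in $K_w(L)$.

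Lemma 2 and (14) show that $g$ changes by $O(L\omega(n))$ on each piece. By (2), the total error is
$$O\big(\log^2N\cdot\omega(n)\big)=O\big(\log^{k+2}N\cdot\omega(N)\big).$$
Lemma 4 completes the proof. ∎
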